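# Shortlisting Many Information Sources on a Regular Tree: Polling Threshold and Adaptivity Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study identity and direction queries ("are you a source, and if not, who told you?") when an SI diffusion on the infinite $d$-regular tree, $d\ge3$, starts from many sources and has already reached everyone. Each node is a source independently with probability $1/n$, and answers are independently untruthful but biased toward the truth. The querier must output a list, of $n^{o(1)}$ nodes per source, that contains most sources. When both kinds of answer can be false, we show that the necessary and sufficient budget per source for a random poll is $n^{\theta}$ up to polylogarithmic factors, where

$$\theta=\frac{\sqrt{d-1}-1}{\sqrt{d-1}+1}.$$

Adaptive querying needs at most $\log^2 n$ questions per source. Nevertheless, over all automorphism-invariant schemes the adaptivity gap is subpolynomial. We construct a single batch, chosen before any answer is seen, whose budget and list size per source are $\exp(O((\log\log n)^2))$.

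## I. Introduction

The usual input for finding the source of a diffusion is a snapshot of the informed nodes. For one source on a regular tree, the snapshot identifies the source with constant probability [4]. It also confines the source to a list whose size does not grow with the outbreak [5]–[7]. Querying supplements the snapshot [2]. In the model of Choi and Yi [1], [3], a respondent is asked whether it is the source and, if not, which neighbor informed it, and either answer may be false. They define the *adaptivity gap* as the ratio of the budgets needed by non-adaptive (NA) and adaptive (AD) querying. Their schemes all start from the rumor center of the snapshot.

In this paper we ask what these queries can do when the querier arrives too late for a snapshot. A message has been planted by a sparse set of sources, one per $n$ nodes, and everyone has heard it. An adaptive querier can still follow the answers back to a source. How many questions are needed if they must all be sent at once?

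With a single source, a batch is nearly useless. In a fully informed tree with $n$ nodes and maximum degree $d$, any $K$ respondents divide the possible sources into at most $dK+1$ indistinguishable classes. A list of length $L$ therefore contains a uniform source with probability at most $L(dK+1)/n$. With many sources, an answer is the outcome of a race between them, and so it carries information about time. We show that this changes the answer.

Our contributions are as follows. They concern the infinite regular tree, with fixed degree and truthfulness probabilities, as $n\to\infty$.

- First, we find the threshold for random polls when both kinds of answer can be false. With polylogarithmically more than $n^\theta$ questions per source, a polylogarithmic list contains almost all sources. With polylogarithmically fewer, no list does asymptotically better than a random one. The exponent does not depend on the truthfulness probabilities. For $d=3,5,10$ it equals $3-2\sqrt2$, $1/3$ and $1/2$.
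- Second, we construct an automorphism-invariant batch whose budget and list size per source are $\exp(O((\log\log n)^2))$. It is built from nested percolations.
- Third, we bound the adaptive budget between a constant and $\log^2n$. Thus the polynomial advantage of adaptive querying over a poll can be removed without any adaptivity.

We close with the relation to earlier work. Several sources are estimated from a snapshot in [8]. Sensors that report infection times appear in [9], and [10] quantifies the value of adaptivity for them on a path. The closest setting to ours is that of Ghio et al. [12], who build on [11]. They place a positive density of sources and of random time sensors on random regular graphs, and obtain phase diagrams numerically by belief propagation. We know of no earlier rigorous threshold in the limit of rare sources, and no earlier treatment of direction queries in this setting.

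Our poll estimator is a census in the style of Kesten and Stigum [13]. Our lower bound adapts the $\chi^2$ discrepancy method of Janson and Mossel [14]. Their theorem concerns a fixed finite-state chain. Our chain has a continuum of states and degenerates as $n$ grows, and the exponent comes from an exact recursion for it (Lemma 2).

## II. Model Preliminaries

### A. Diffusion Model

Let $G=(V,E)$ be the infinite $d$-regular tree with $d\ge3$, and fix a node $o$. Each node is a source independently with probability $\nu=1/n$, and all sources start at time $0$. Each directed edge has an independent exponential delay of mean one. The time $T_v$ at which $v$ is informed is the least total delay of a path from a source to $v$. This is the SI model with unit rate.

Almost surely the minimizing path exists and is unique. We say that $v$ *descends from* its first node. If $v$ is not a source, the node preceding $v$ on the path is its *informer*. Querying takes place after all nodes have been informed, and no times are observed.

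We write

$$b=d-1,\quad \lambda=d-2,\quad \gamma=\sqrt b-1,\quad t=\frac{\log n}{\lambda},\quad \theta=1-\frac{2\gamma}{\lambda}=\frac{\sqrt b-1}{\sqrt b+1}.$$

For adjacent nodes $u,z$, the nodes on $z$'s side of the edge $uz$ form a *branch* with *top* $u$. The *level* of a node in the branch is its distance from $u$, and its *upper neighbor* is its neighbor toward $u$. Given a radius $r$, the *outer branches* of a node $v$ are the $N=db^r$ branches that point away from $v$ and have their tops at distance $r$ from $v$.

### B. Querying Model and Algorithm Classes

As in [1], one unit of budget buys an identity question followed, if the answer is "no", by a direction question. The identity answer is truthful with probability $p>1/2$. A non-source names its informer with probability $q>1/d$, and each other neighbor with probability $(1-q)/b$. We let a source that answers "no" name a uniform neighbor. Given the diffusion, all answers are independent.

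The $d+1$ possible answer laws of a node are distinct. Hence $m$ questions *decode* its informer, or the fact that it is a source, with error probability at most $Ce^{-cm}$. Here and below, $c$ and $C$ are positive constants depending only on $d,p,q$, and $n$ is sufficiently large. "With high probability" (whp) refers to $n\to\infty$.

**Definition 1 (Schemes).** A scheme uses an automorphism-invariant random labeling of $G$, independent of the diffusion and of the answer noise. It runs for finitely many rounds. The questions of each round, and the final list $\mathcal L\subseteq V$, are equivariant functions of the labeling and the earlier answers. Its *budget per source*, *list size per source* and *detection probability* are

$$K=n\,\mathbb E[\text{number of questions put to }o],\qquad L=n\,\mathbb P[o\in\mathcal L],$$
$$P_{\rm det}=\mathbb P[o\in\mathcal L\mid o\text{ is a source}].$$

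**Definition 2 (Classes).** The class AD consists of all schemes, and NA consists of the one-round schemes. A *poll* is an NA scheme in which each node independently receives one question with probability $\eta=K/n$, and otherwise none.

## III. Main Results

### A. Polls: Necessary and Sufficient Budgets

***(1) Necessary budget.***

**Theorem 1.** *Suppose $p<1$ and $q<1$. There are constants $c,C$ such that every poll with $K\le c\,n^\theta/\log^3n$ satisfies*

$$P_{\rm det}\le \frac Ln+\frac{C}{\sqrt{\log n}}.$$

A random list achieves $L/n$. Below the threshold, therefore, listing half of the sources requires listing nearly half of the network.

***(2) Sufficient budget.*** The following algorithm counts the respondents at one particular distance who point toward a candidate.

> **Algorithm 1 (Census).** Set
> $$r=\lceil7\log_bt\rceil,\quad \omega=4br,\quad x=t-\tfrac2\lambda\log t-1-\omega,\quad h=\lceil\sqrt b\,x\rceil,$$
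> $$y=t^{-3}b^{h/2}e^{\gamma x},\qquad \mu=b^{h-1}\big[(1-\nu)p+\nu(1-p)\big]/d.$$
>
> 1. Poll with $\eta=t^{12}e^{-2\gamma x}$.
> 2. A branch *passes* if more than $\eta(\mu+3y)$ of its level-$h$ nodes name their upper neighbor.
> 3. List every node that has at least $Nt^{-11/2}$ passing outer branches.

**Theorem 2.** *Algorithm 1 has $K\le n^\theta\log^Cn$, $L\le\log^Cn$ and $P_{\rm det}\to1$.*

The exponent can be understood as follows. Most nodes are informed near time $t$. For $h>t$, a source therefore biases an answer at distance $h$ by roughly $e^{-t}t^h/h!$. The squared signal-to-noise ratio at that distance is about $\eta b^h(e^{-t}t^h/h!)^2$. It peaks at $h\approx\sqrt b\,t$, where it is about $\eta e^{2\gamma t}=K/n^\theta$. A typical transmission chain has length about $bt$, so the useful respondents are those with unusually short chains.

### B. NA-Querying: Sufficient Budget

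A better batch works backward in time. A node from which long chains of answers point outward was informed somewhat earlier than usual. A node with early nodes in most directions around it was informed earlier still. Each such inference multiplies the known head start by a constant factor, so $O(\log t)$ inferences reach time zero. The nested sets below allow the same respondents to serve many inferences.

> **Algorithm 2 (Nested batch).** Set
> $$r=\lceil2\log_bt\rceil,\quad \omega=4br,\quad \alpha=\frac1{192\,b\gamma},\quad s_k=(1-\alpha)^kt.$$
> Let $J$ be the first index with $s_J\le\log^2t$, and let $\ell=\lfloor s_J/4\rfloor$. For $k<J$ set
> $$\Delta_k=s_k-s_{k+1},\quad h_k=\lceil3b\Delta_k\rceil,\quad \zeta_k=t^5e^{-\lambda(\Delta_k-\omega)}.$$
>
> 1. Let $H_0=V$. For $k=0,\dots,J-1$, declare each edge *$k$-cut* independently with probability $t^{-3}$. Delete all edges cut so far. Each component tosses a coin with heads probability $\zeta_k$. Let $H_{k+1}$ be the union of the components inside $H_k$ that toss heads.
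> 2. Ask each node of $H_J$ exactly $\lceil t^2\rceil$ questions, and decode the answers.
> 3. In each branch, independently choose a uniform downward path through levels $1,\dots,\ell$, called its *ray*. The ray is *confirmed* if each of its nodes lies in $H_J$ and has its upper neighbor as decoded informer. Let $\Phi_J$ be the set of nodes of $H_J$ with a confirmed ray in at least half of their outer branches.
> 4. A *$k$-gate* of a branch is a node of $H_{k+1}$, at a level in $(r,h_k]$, whose upper edge is $k$-cut. For $k=J-1,\dots,0$, let $\Phi_k$ be the set of nodes of $H_k$ for which at least half of the outer branches contain a $k$-gate belonging to $\Phi_{k+1}$.
> 5. Output $\mathcal L=\Phi_0$.

**Theorem 3.** *Algorithm 2 is an NA scheme with $K,L\le\exp(C(\log\log n)^2)$ and $P_{\rm det}\to1$.*

Step 1 tosses one coin for each component, including the infinite ones, so the design is invariant but not local. Every invariant labeling of the tree is a local weak limit of labeled finite graphs [16, Section 5]. Those graphs may have special structure, and we make no claim that the design can be realized on a random regular graph.

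### C. AD-Querying: Necessary and Sufficient Budgets

**Theorem 4.** *Every scheme satisfies $P_{\rm det}\le K+L/(n-1)$. There is an AD scheme with $K\le\log^2n$, $L\le\log n$ and $P_{\rm det}\to1$.*

### D. Adaptivity Gap

**Definition 3.** Fix $\delta,\varepsilon\in(0,1)$. Let $K_{\rm poll}$, $K_{\rm na}$ and $K_{\rm ad}$ be the infima of $K$ over the three classes, subject to $P_{\rm det}\ge1-\delta$ and $L\le n^\varepsilon$.

Theorems 1–4 immediately give the following.

**Theorem 5.** *For fixed $\delta,\varepsilon$ and all large $n$,*

$$1\le K_{\rm na}/K_{\rm ad}\le\exp\big(C(\log\log n)^2\big).$$

*If moreover $p<1$ and $q<1$, then*

$$n^\theta\log^{-C}n\le K_{\rm poll}/K_{\rm ad}\le n^\theta\log^Cn.$$

## IV. Proofs

### A. Estimates for One Branch

Fix a branch with top $u$ and first node $z$. Its variables are its source indicators and its delays, including both delays on $uz$. For a node $v$ in the branch, define:

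- $S_v$, the sum of the downward delays from $u$ to $v$;
- $B_v$, the time at which $v$ would be informed using only the sources in its own subtree.

The $B_v$ are independent of the downward delays, and we write $B$ for a variable with their common law. Let $A$ be $B_z$ plus the delay from $z$ to $u$.

To run the branch *with input $\tau$* means to inform $u$ from outside at time $\tau$. The true diffusion in the branch is the run with input $T_u$. Lowering the input lowers all times, and it can change an informer only to the upper neighbor.

Let $g(\tau)=\mathbb P[A>\tau]$. Then $\mathbb P[B>\tau]=(1-\nu)g^b$. This gives the usual message-passing equation (cf. [15]), $g'=(1-\nu)g^b-g$ with $g(0)=1$. Hence

$$g(\tau)=(1-\nu+\nu e^{\lambda\tau})^{-1/\lambda},\qquad f(\tau):=-\frac{g'(\tau)}{g(\tau)}=\frac{\nu e^{\lambda\tau}}{1-\nu+\nu e^{\lambda\tau}}.$$

We have $f(0)=\nu$, $f'=\lambda f(1-f)$ and $f(\tau)\ge\frac12\min(1,e^{\lambda(\tau-t)})$. The variable $B$ has an atom $\nu$ at zero and hazard rate $bf$ afterward.

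**Lemma 1.**

(a) *$\mathbb P[B\le\tau]\le\mathbb P[T_o\le\tau]\le3e^{\lambda(\tau-t)}$, and $\frac18\le\mathbb P[B>t]\le\frac12$.*

(b) *If $v$ has level $h$, then $\mathbb P[\tau+S_v<B_v]\le Cb^{-h/2}e^{\gamma(t-\tau)}$.*

(c) *Let $Y(x)=\#\{v:S_v\le x\}$. Then $\mathbb EY(x)=(e^{\lambda x}-1)/\lambda$, and $e^{-\lambda x}Y(x)$ converges almost surely to a positive limit. With probability tending to one as $x\to\infty$, every counted node has level less than $3bx$.*

*Proof.* For (a), use $\mathbb P[T_o>\tau]=(1-\nu)g^d$, the bound $1-g\le\nu(e^{\lambda\tau}-1)/\lambda$, and $g(t)=(2-\nu)^{-1/\lambda}$.

For (b), the tail bound $\mathbb P[B>\tau]\le e^{-b(\tau-t)}$ gives $\mathbb Ee^{\gamma B}\le Ce^{\gamma t}$. Also $\mathbb Ee^{-\gamma S_v}=(1+\gamma)^{-h}=b^{-h/2}$. Apply Markov's inequality.

For (c), $1+\lambda Y(x)$ is a Yule process in which each particle splits into $b$ at rate one. Its mean and positive limit are classical [17, Ch. III]. At level $h=\lceil3bx\rceil$ the expected count is at most $(bx)^h/h!\le(e/3)^h$. ∎

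We also use two facts about a ball of radius $r$. It has at most $N=db^r$ nodes. With $\omega=4br$, a Chernoff bound gives

$$\mathbb P[\text{some path of length }r\text{ from its center has delay}>\omega]\le d\,(2be^{-2b})^r. \tag{1}$$

This tends to zero as $r\to\infty$.

### B. An Exact Recursion

In a poll, the *record* of a node is its answer, or a blank if it is not asked. Consider the records in the first $k$ levels of a branch run with input $\tau$. Let $O_\tau$ be their law given $A>\tau$, and let $I_\tau$ be their law given $A=\tau$.

Conditioning on a node's time and informer conditions the variables $A$ of its $d$ branches separately. This gives the following Markov property.

> **(M)** Given $T_u=\tau$ and the informer of $u$, the $d$ branches with top $u$ are independent. The informer's branch has record law $I_\tau$, and the others have law $O_\tau$. If $u$ is a source, all have law $O_0$.

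Define the signed measures

$$D_\tau=I_\tau-O_\tau,\qquad \Gamma_\tau=O'_\tau+f(\tau)D_\tau,$$

where the prime denotes $\partial/\partial\tau$. Both have total mass zero, and both vanish for $k=0$. A superscript $+$ will mean depth $k+1$.

Let $E_*$, $E_0$ and $E_j$ $(1\le j\le b)$ be the laws of the first node's record when it is a source, is informed by the top, or is informed by its $j$th child. Suppressing the time argument, put

$$[\varphi]=\sum_{j=1}^bE_0\otimes O^{\otimes(j-1)}\otimes\varphi\otimes O^{\otimes(b-j)},$$
$$F=\sum_{j=1}^b(E_j-E_0)\otimes O^{\otimes(j-1)}\otimes I\otimes O^{\otimes(b-j)},\qquad F_*=(E_*-E_0)\otimes O_0^{\otimes b}.$$

Define two positive operators by

$$(\mathcal U\varphi)(\tau)=(1-f(\tau))\int_\tau^\infty e^{-\int_\tau^\sigma(1+bf)}\varphi(\sigma)\,d\sigma,$$
$$(\mathcal V\varphi)(\tau)=(1-f(\tau))\int_0^\tau\Big(\frac{f(\sigma)}{f(\tau)}\Big)^{b/\lambda}\varphi(\sigma)\,d\sigma .$$

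**Lemma 2.** *Each $O^+_\tau$ and $I^+_\tau$ is a mixture of products $E_i\otimes Q_1\otimes\dots\otimes Q_b$, where each $Q_j$ belongs to $\mathcal Q=\{O_\sigma,I_\sigma:\sigma\ge0\}$. Moreover,*

$$\Gamma^+=\mathcal U\big([\Gamma]+fF\big), \tag{2}$$
$$D^+=\mathcal V\big([D]-[\Gamma]+(1-f)F\big)+(1-f)(\nu/f)^{b/\lambda}F_*-\Gamma^+. \tag{3}$$

*Each of $\Gamma^+$ and $D^+$ is $1-f$ times a difference of probability measures.*

*Proof.* If the first node is informed by the top at time $\sigma$, the records have law $X_\sigma=E_0\otimes O_\sigma^{\otimes b}$. If it is informed by a child at time $\sigma$, they have law

$$Z_\sigma=\frac1b\sum_jE_j\otimes O_\sigma^{\otimes(j-1)}\otimes I_\sigma\otimes O_\sigma^{\otimes(b-j)}.$$

If it is a source, they have law $X_0+F_*$. From the definitions,

$$b(Z-X)=[D]+F,\qquad X'=[\Gamma]-f[D]. \tag{4}$$

Given $A=\tau$, the variable $B_z$ has law $e^{-(\tau-\sigma)}\mathbb P[B\in d\sigma]/(fg)(\tau)$ on $[0,\tau]$. The law $I^+_\tau$ is the corresponding mixture of the $Z_\sigma$ and $X_0+F_*$. The logarithmic derivative of $e^\tau fg$ is $b(1-f)$, so

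$$(I^+)'=b(1-f)(Z-I^+),\qquad I_0^+=X_0+F_*. \tag{5}$$

Given $A>\tau$, the event $B_z\le\tau$ has probability $f(\tau)$, and on this event $B_z$ has the law just described. Otherwise the top and the children compete to inform $z$, at rates $1$ and $bf$. Therefore

$$O^+=fI^++(1-f)U,\qquad U_\tau=\int_\tau^\infty e^{-\int_\tau^\sigma(1+bf)}\big(X_\sigma+bf(\sigma)Z_\sigma\big)\,d\sigma .$$

This proves the mixture statement. It also gives $D^+=(1-f)(I^+-U)$ and $U'=(1+bf)U-X-bfZ$. Differentiating $O^+$ and using (5), we obtain

$$(O^+)'=(1-f)\big[U-X-f(I^+-U)\big].$$

Hence $\Gamma^+=(1-f)(U-X)$ and $D^+=(1-f)(I^+-X)-\Gamma^+$. Finally, by (4) and (5),

$$(U-X)'=(1+bf)(U-X)-[\Gamma]-fF,$$
$$(I^+-X)'=-b(1-f)(I^+-X)+[D]-[\Gamma]+(1-f)F.$$

Integrate the first equation from infinity, using that $U-X$ is bounded. Integrate the second from zero, using $e^{-b\int_\sigma^\tau(1-f)}=(f(\sigma)/f(\tau))^{b/\lambda}$. This gives (2) and (3). ∎

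The term $[D]$ has cancelled from (2), so the system is triangular. For $0<a<b$ let $W_a=(1-f)f^{-a/\lambda}$. Then

$$\mathcal U1\le1-f\le W_a,\qquad \mathcal UW_a\le\frac{W_a}{1+a},\qquad \mathcal VW_a\le\frac{W_a}{b-a},\qquad \int_\tau^\infty W_a\le\frac{f(\tau)^{-a/\lambda}}a. \tag{6}$$

For the bound on $\mathcal UW_a$, use $W_a(\sigma)\le f(\tau)^{-a/\lambda}e^{-a\int_\tau^\sigma(1-f)}$ and $bf+a(1-f)\ge a$. The last two bounds follow by substituting $df=\lambda f(1-f)\,d\sigma$.

### C. Proof of Theorem 1

Since $p,q<1$, every answer has probability bounded below, whatever the respondent's status. Thus all members of $\mathcal Q$ have full support, and $\sum_\xi(E_i-E_j)(\xi)^2/E_l(\xi)\le C\eta$ for all indices $i,j,l$.

For signed measures on depth-$k$ records, define

$$\langle\varphi,\psi\rangle_Q=\sum_\xi\frac{\varphi(\xi)\psi(\xi)}{Q(\xi)},\qquad \|\varphi\|^2=\sup_{Q\in\mathcal Q}\langle\varphi,\varphi\rangle_Q .$$

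This is a norm, and it dominates the $\ell^1$ norm. Let $\rho_k$ be the diameter of $\mathcal Q$ in this norm.

**Lemma 3.** *If $\rho_k\le1$, then $\|F\|,\|F_*\|\le C_0\sqrt\eta$ for a constant $C_0$. Moreover, for every $\varphi$ of total mass zero,*

$$\|[\varphi]\|^2\le b\big(1+C(\rho_k^2+\eta)\big)\|\varphi\|^2 .$$

*Proof.* The quantity $\langle\varphi,\varphi\rangle_Q$ is convex in $Q$. By Lemma 2, it suffices at depth $k+1$ to consider the references $E_i\otimes Q_1\otimes\dots\otimes Q_b$. For these, inner products of tensor products factorize.

For $P,Q\in\mathcal Q$ we have

$$\langle P,P\rangle_Q\le1+\rho_k^2,\qquad |\langle\varphi,P\rangle_Q|=|\langle\varphi,P-Q\rangle_Q|\le\rho_k\|\varphi\|.$$

The first bound gives the claims about $F$ and $F_*$. The square of $[\varphi]$ has $b$ diagonal terms and $b(b-1)$ cross terms, so

$$\|[\varphi]\|^2\le(1+C\eta)(1+\rho_k^2)^{b-1}\big(b+b(b-1)\rho_k^2\big)\|\varphi\|^2.\qquad ∎$$

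Set

$$a=\gamma+\frac{2\sqrt b}t,\qquad \beta=\sqrt b\Big(1+\frac1t\Big),\qquad M=(t+2)C_0\sqrt\eta.$$

Then $\beta/(1+a)=(t+1)/(t+2)$. Since $b-\gamma>\sqrt b$, there is a constant $c_1>0$ with $\beta/(b-a)\le1-c_1$ for large $n$. Let $C_1=3/c_1$. We prove by induction on $k$ that

$$\|\Gamma_\tau\|\le MW_a(\tau),\qquad \|D_\tau\|\le C_1MW_a(\tau)\qquad\text{for all }\tau\ge0. \tag{7}$$

The case $k=0$ is trivial. Assume (7) at depth $k$. Since $O'=\Gamma-fD$ and $I=O+D$, the last bound in (6) gives

$$\rho_k^2\le CM^2\nu^{-2a/\lambda}\le Ct^2\eta e^{2\gamma t}=Ct^2K/n^\theta. \tag{8}$$

If the constant $c$ in the theorem is small enough, Lemma 3 now yields $\|[\varphi]\|\le\beta\|\varphi\|$. By (2) and (6),

$$\|\Gamma^+\|\le\Big(\frac{t+1}{t+2}M+C_0\sqrt\eta\Big)W_a=MW_a .$$

By (3) and (6),

$$\|D^+\|\le\big((1-c_1)(C_1+1)M+2C_0\sqrt\eta+M\big)W_a\le C_1MW_a .$$

This proves (7). By (8), $\rho_k\le C/\sqrt t$ for every $k$.

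By (M), given the time and informer of $o$, the records within distance $k$ of $o$ have a product law. Its factors are the law of the record of $o$ and $d$ members of $\mathcal Q$. Any two such products are within total variation distance $\eta+d\rho_k$.

Conditioning on $o$ being a source therefore changes the law of these records by at most $C/\sqrt t$. Letting $k\to\infty$, the same holds for the records of the whole tree. The list is a randomized function of the records, so $P_{\rm det}\le\mathbb P[o\in\mathcal L]+C/\sqrt t$. ∎

### D. Proof of Theorem 2

Since $t-x=O(\log t)$, the budget $n\eta$ is at most $n^\theta t^C$.

Fix a branch. For $v$ at level $h$, let $\pi_v(\tau)$ be the probability that $v$, if asked, names its upper neighbor, given the run with input $\tau$. When the informer of $v$ changes from a child to the upper neighbor, $\pi_v$ increases by $p(q-(1-q)/b)>0$. Hence $\Pi(\tau)=\sum_v\pi_v(\tau)$ is nonincreasing. By symmetry among the neighbors of $v$, we have $\mathbb E\Pi(T_u)=\mu$.

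**Lemma 4.** *$\mathbb P[|\Pi(t)-\mu|>y]\le t^{-6}$.*

*Proof.* Apply Lemma 2 with $\eta=1$. Evaluate all measures on the event that a specified level-$j$ node names its upper neighbor, and call the resulting functions $O_j,I_j,\Gamma_j,D_j$. The last assertion of Lemma 2 gives $|\Gamma_1|,|D_1|\le W_\gamma$.

On an event of this kind at level $j+1\ge2$, the terms $F$ and $F_*$ vanish, and only one summand of $[\,\cdot\,]$ contributes. Thus

$$\Gamma_{j+1}=\mathcal U\Gamma_j,\qquad D_{j+1}=\mathcal V(D_j-\Gamma_j)-\Gamma_{j+1}.$$

Since $1+\gamma=\sqrt b<b-\gamma$, (6) gives $|\Gamma_j|,|D_j|\le Cb^{-j/2}W_\gamma$. Consequently $O_j(\tau)$ and $I_j(\tau)$ both lie within $Cb^{-j/2}f(\tau)^{-\gamma/\lambda}$ of the constant $O_j(\infty)$.

Suppose the upward paths from level-$h$ nodes $v,v'$ meet after $j\ge1$ steps, at a node $w$. Conditioning on the time and informer of $w$ and using (M), we get

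$$|\operatorname{Cov}(\pi_v(T_u),\pi_{v'}(T_u))|\le Cb^{-j}\,\mathbb E\big[f(T_w)^{-2\gamma/\lambda}\big]\le Cb^{-j}.$$

The expectation is bounded by Lemma 1(a), because $2\gamma<\lambda$. There are at most $b^{h+j}$ such pairs, so $\operatorname{Var}\Pi(T_u)\le Chb^h$.

Now $\Pi(T_u)=\Pi(B')$, where $B'$ is the time at which $u$ would be informed without this branch. The variable $B'$ is independent of the branch and has the law of $B$. It falls on each side of $t$ with probability at least $1/8$. By monotonicity and Chebyshev's inequality,

$$\mathbb P[|\Pi(t)-\mu|>y]\le8\,\mathbb P[|\Pi(B')-\mu|>y]\le Ct^7e^{-2\gamma x}\le t^{-6}.\qquad ∎$$

**Lemma 5.** *Let $\omega'=t-x+(10/\gamma)\log t$. Then*

$$\mathbb P[\Pi(\omega')-\Pi(t)>y]\le t^{-6},\qquad \mathbb P[\Pi(\omega)-\Pi(t)\ge6y]\ge ct^{-5}.$$

*Proof.* Write $\Lambda=b^{h/2}e^{\gamma x}=t^3y$. If $\pi_v(\omega')\ne\pi_v(t)$, then $\omega'+S_v<B_v$. By Lemma 1(b), $\mathbb E[\Pi(\omega')-\Pi(t)]\le C\Lambda t^{-10}$. Markov's inequality gives the first claim.

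For the second claim, let $t'=t-(2/\lambda)\log t$, so that $\omega+x=t'-1$. Let $Y^*$ count the level-$h$ nodes $v$ that satisfy all of the following:

1. $S_v\le x$.
2. $t'-1<B_v\le t'$.
3. No node at levels $1,\dots,h-1$ on the path to $v$ is a source or receives the message from a side subtree by time $t'$.

Such a node is informed by its upper neighbor under input $\omega$, and by a child under input $t$. Hence $\Pi(\omega)-\Pi(t)\ge cY^*$.

The three conditions are independent. The second has probability at least $ct^{-2}$, by the hazard rate of $B$ and Lemma 1(a). The third has probability at least $1-3h/t^2$. The first has probability at least

$$e^{-x}\frac{x^h}{h!}=e^{\gamma x}b^{-h/2}\,\mathbb P[\mathrm{Poisson}(\sqrt b\,x)=h]\ge c\,e^{\gamma x}b^{-h/2}t^{-1/2}.$$

Thus $\mathbb EY^*\ge c\Lambda t^{-5/2}$.

On the other hand, $Y^*\le e^{\gamma x}\sum_ve^{-\gamma S_v}$. Grouping pairs of paths by their number $i$ of common edges,

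$$\mathbb E(Y^*)^2\le e^{2\gamma x}\sum_{i=1}^hb^{2h-i}(1+2\gamma)^{-i}b^{-(h-i)}\le C\Lambda^2 .$$

By the Paley–Zygmund inequality, $Y^*\ge c\Lambda t^{-5/2}$ with probability at least $ct^{-5}$. Since $\Lambda t^{-5/2}=y\sqrt t$, the claim follows. ∎

Take independent uniform variables $\xi_v$ on $[0,1]$, and let $R(\tau)=\#\{v:\xi_v\le\eta\pi_v(\tau)\}$. This count is nonincreasing in $\tau$, and $R(T_u)$ realizes the count in Algorithm 1. For fixed $\tau$, Chebyshev's inequality gives

$$\mathbb P[|R(\tau)-\eta\Pi(\tau)|>\eta y]\le\frac{b^h}{\eta y^2}=t^{-6}.$$

By Lemmas 4 and 5, a branch passes with probability at least $ct^{-5}$ under input $\omega$, and at most $3t^{-6}$ under input $\omega'$. For a fixed input, these events are independent over the $N\ge t^7$ outer branches of $o$.

If $o$ is a source, then by (1) all tops are informed by time $\omega$ whp. In that case the number of passing branches is at least a $\mathrm{Bin}(N,ct^{-5})$ variable, which exceeds $Nt^{-11/2}$ whp. Hence $P_{\rm det}\to1$.

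If no top is informed by time $\omega'$, the number of passing branches is at most a $\mathrm{Bin}(N,3t^{-6})$ variable. This reaches $Nt^{-11/2}$ with probability at most $(3e/\sqrt t)^{t^{3/2}}\le1/n$. By Lemma 1(a), $L\le1+3Ne^{\lambda\omega'}\le t^C$. ∎

### E. Proof of Theorem 3

We have $J=O(\log t)$, $\omega=O(\log t)$ and $t^2\le N\le Ct^2$. For $k<J$ we have $\Delta_k\ge\alpha\log^2t$, so $\zeta_k\le1$. All $o(1)$ terms below are uniform in $k$.

Since $\sum_k\Delta_k=t-s_J$, the budget is

$$K=n\lceil t^2\rceil\prod_{k<J}\zeta_k=\lceil t^2\rceil(t^5e^{\lambda\omega})^Je^{\lambda s_J}=e^{O(\log^2t)}.$$

Whether $o\in\Phi_0$ depends only on answers within distance $\sum_{k<J}(r+h_k)+r+\ell=O(t)$ of $o$. The probability of any decoding error there is at most $e^{O(t)-ct^2}\le1/n$. It therefore suffices to analyze the algorithm with correct decoding.

Define

$$\chi_k=t^{-3}\zeta_k=t^2e^{-\lambda(\Delta_k-\omega)}.$$

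Root the tree at $o$. A node whose upper edge is $k$-cut is the highest node of its component at step $k$, so distinct such nodes use distinct coins. Given the earlier steps, the events that nodes are $k$-gates of the outer branches of $o$ are therefore independent, each with probability at most $\chi_k$.

**Lemma 6.** *With correct decoding, $L\le e^{O(\log^2t)}$.*

*Proof.* Let $c_0=(\log b)/(16\gamma)\le1/8$, so that $3b\alpha\log b=c_0/4$. Define

$$\sigma_J=t-c_0s_J,\qquad \sigma_k=\sigma_{k+1}-\Delta_k+\omega+5\log t .$$

Downward induction gives $0\le\sigma_k\le t-c_0s_k$, and summing gives $\sigma_0=O(\log^2t)$.

Call a node *$k$-early* if some node within distance $r$ of it is informed by time $\sigma_k$. Let $\epsilon_k$ be the probability that $o\in\Phi_k$ although $o$ is not $k$-early.

First take $k=J$, and let $v$ be the last node of the ray of an outer branch. If $o$ is not $J$-early and the ray is confirmed, then $\sigma_J+S_v<B_v$. By Lemma 1(b), this inequality has probability at most $Cb^{-\ell/2}e^{\gamma c_0s_J}\le Cb^{-s_J/16}=o(1)$, independently over the branches. Hence $\epsilon_J\le2^No(1)^{N/2}\le e^{-N}$.

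Now let $k<J$. Call an outer branch *suspicious* if it has a $k$-gate within distance $r$ of a node that is informed by time $\sigma_{k+1}$ in the run with input $\sigma_k$. Such a node has level at most $h_k+r$. It is informed either from the top or from a source inside the branch. By Lemma 1(a) and (c), given the steps before $k$, a branch is suspicious with probability at most

$$\chi_kN\Big(e^{\lambda(\sigma_{k+1}-\sigma_k)}+3b^{h_k+r}e^{\lambda(\sigma_{k+1}-t)}\Big)\le\frac Ct+t^Ce^{-c_0s_k/4}=o(1).$$

These events are conditionally independent. So at least half of the branches are suspicious with probability at most $e^{-N}$.

If $o$ is not $k$-early, the true times in each outer branch are at least those of the run with input $\sigma_k$. The ball of radius $r$ around a gate lies inside its branch. Thus every branch with a $(k+1)$-early gate is suspicious. A union bound over the possible gates gives

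$$\epsilon_k\le e^{-N}+db^{r+h_k}\epsilon_{k+1}.$$

Hence $\epsilon_0\le e^{O(t)-t^2}\le1/n$. By Lemma 1(a), $L\le1+3Ne^{\lambda\sigma_0}$. ∎

**Lemma 7.** *With correct decoding, $P_{\rm det}\to1$.*

*Proof.* Keep the tree rooted at $o$. Give every node an independent coin for each step, and let each component use the coin of its highest node. This does not change the law of the design.

The *lower branches* of $v$ are its outer branches that lie in its own subtree. They make up at least $2/3$ of its outer branches. Put $\tau_k=t-s_k$. We make the following definitions by downward induction on $k$.

- A node is *$k$-ready* if all downward paths of length $r$ from it are uncut and have delay at most $\omega$, and at least $3/4$ of its lower branches are $k$-good.
- A branch is *$J$-good* if the path from its top along its ray is uncut, and $\tau_J+\omega+S_z<B_z$ for every node $z$ of the ray.
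- For $k<J$, a branch is *$k$-good* if it has a $(k+1)$-ready node $z$ with these properties: its level is in $(r,h_k]$; $S_z\le\Delta_k-\omega$; its upper edge is $k$-cut; its step-$k$ coin is heads; and no edge between the top and $z$ was cut before step $k$.

The readiness of a node depends only on variables strictly below it.

We claim that if $v\in H_k$ is $k$-ready and $T_v\le\tau_k$, then $v\in\Phi_k$. For $k=J$, every good lower branch has a confirmed ray. For $k<J$, the node $z$ of a good lower branch lies in $H_{k+1}$ and is a $k$-gate. It also satisfies $T_z\le\tau_k+\Delta_k=\tau_{k+1}$, so $z\in\Phi_{k+1}$ by induction. In both cases the claim follows from $\frac34\cdot\frac23=\frac12$.

Since $\tau_0=0$ and $H_0=V$, it remains to show that $o$ is $0$-ready whp.

A branch is $J$-good whp. Indeed, its ray has a cut with probability at most $\ell Jt^{-3}$. The ray's total delay has mean $\ell\le s_J/4$, so it is at most $s_J/2-\omega$ whp. All its nodes satisfy $B_z>t-s_J/2$, except with probability $3\ell e^{-\lambda s_J/2}$.

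For $k<J$, order the nodes of a branch by increasing $S_z$. Select the first node $z$ of level greater than $r$ whose upper edge is $k$-cut and whose step-$k$ coin is heads.

By Lemma 1(c), whp at least $e^{\lambda(\Delta_k-\omega)}/t$ nodes of level greater than $r$ have $S\le\Delta_k-\omega$, and all of them have level at most $h_k$. Each qualifies independently with probability $\chi_k$. So the selected node is among them whp. Its path has an earlier cut with probability at most $h_kJt^{-3}=o(1)$.

Nodes below $z$ come after $z$ in the order. Hence the event that $z$ is selected is independent of the variables strictly below $z$. It follows that

$$\mathbb P[\text{a branch is }k\text{-good}]\ge\mathbb P[\text{a node other than }o\text{ is }(k+1)\text{-ready}]-o(1).$$

The first requirement for readiness holds whp, by (1) and $NJt^{-3}=o(1)$. There are at least $2t^2/3$ lower branches, and they are independent. So if a branch is $k$-good with probability at least $0.8$, Hoeffding's inequality shows that a node is $k$-ready with probability $1-o(1)$, uniformly in $k$. Downward induction gives this for every $k$, including $k=0$. ∎

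Since $\log t=\log\log n+O(1)$, Theorem 3 follows. ∎

### F. Proof of Theorem 4

We use the mass-transport principle [18, Ch. 8]: in an automorphism-invariant random transport on $G$, the expected mass sent by $o$ equals the expected mass it receives.

For the lower bound, let each node send one unit per question it receives to the source from which it descends. Given that $o$ is a source, the expected number of questions put to nodes descending from $o$ is then $K$.

Now make $o$ a non-source, keeping all other randomness fixed. Only the nodes that descended from $o$ can change their informer or their source status. If none of them was questioned, the two runs of the scheme coincide. Hence

$$P_{\rm det}\le K+\mathbb P[o\in\mathcal L\mid o\text{ is not a source}]\le K+\frac L{n-1}.$$

For the upper bound, start a walker at each node independently with probability $\sqrt t/n$. A walker asks its current node $C\log t$ questions, so that decoding fails with probability at most $t^{-2}$. If the node is decoded as a source, the walker lists it and stops. Otherwise it moves to the decoded informer. It visits at most $3bt+1$ nodes. By mass transport, $K=O(t^{3/2}\log t)$ and $L\le\sqrt t$.

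Suppose $o$ is a source. Fix a branch with top $o$, and define $x$ by $e^{\lambda x}=nt^{-1/4}$. By Lemma 1(c), whp at least $2nt^{-1/3}$ nodes have $S_v\le x$, and all of them have level less than $3bt$.

Such a node descends from $o$ unless $B_z<S_z$ for some $z$ on its path. By Lemma 1(a) and (c), the expected number of these exceptions is at most

$$\int_0^xe^{\lambda\sigma}\cdot3\nu e^{\lambda\sigma}\cdot Ce^{\lambda(x-\sigma)}\,d\sigma\le Cnt^{-1/2}.$$

So whp at least $nt^{-1/3}$ nodes descend from $o$ in fewer than $3bt$ steps. Whp one of them starts a walker, and that walker decodes every step correctly and lists $o$. ∎

## V. Conclusion

We considered querying on the regular tree after a diffusion from rare sources has reached everyone. When both kinds of answer can be false, a random poll needs $n^\theta$ questions per source, up to polylogarithmic factors, to produce a short list. A nested invariant batch needs only $\exp(O((\log\log n)^2))$, so the adaptivity gap is subpolynomial.

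Three questions remain open. The first is whether Theorem 1 holds when $p=1$ or $q=1$; our proof needs every answer to have positive probability. The second is the true order of $K_{\rm na}$. The third is the best exponent for batches chosen by a local rule, which could be run on any regular graph of large girth.
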